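\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calM}{\mathcal M}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calK}{\mathcal K}
\newcommand{\calD}{\mathcal D}
\newcommand{\tC}{\tilde C}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TP}[1]{\textsf{TaperPack-#1}}
\newcommand{\SP}[1]{\textsf{SynchPack-#1}}

\title{Short Proofs for Scheduling Parallel-Task Jobs\\ with Packing and Placement Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shafiee and Ghaderi studied how to minimize the total weighted completion time of multi-task jobs on machines that can run several tasks at once. There is one resource, all jobs are present at time zero, and each task has its own set of machines and machine-dependent processing times. Their main theorem gives a $(6+\epsilon)$-approximation when tasks may be preempted and migrated at arbitrary times.

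We give a short, self-contained proof of this ratio, using a simpler algorithm. The algorithm solves a linear program, multiplies the variables of each job by a linearly decreasing function of time, and runs list scheduling once. Every job finishes within six times its completion time in the linear program. No random stretching, derandomization, or matching argument is needed. We also reprove their other two guarantees. For non-preemptive scheduling, the same reweighting gives the ratio $20+\epsilon$ in place of $24$. For preemptive scheduling with one prescribed machine per task, we give a short analysis of their $4$-approximation algorithm.
\end{abstract}

\section{Introduction}

In a data-parallel cluster, a job is divided into tasks that run side by side on many machines. Each task reserves part of a machine's memory, and its speed depends on where its input is stored. Shafiee and Ghaderi~\cite{SG} modeled the resulting scheduling problem by three constraints:
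\begin{itemize}[leftmargin=*]
\item \emph{packing}: tasks may share a machine as long as their sizes fit within its capacity;
\item \emph{synchronization}: a job ends when the last of its tasks ends;
\item \emph{placement}: a task may use only certain machines, and its processing time varies among them.
\end{itemize}
The objective is the total weighted completion time of the jobs. Our purpose is to obtain the approximation ratios of~\cite{SG} by much shorter arguments.

When the machine of each task is known in advance, there is a classical recipe. One sorts the jobs by their completion times $\tC_j$ in a linear program (LP), and observes that the jobs with $\tC_j\le D$ put a load of at most $2D$ on any machine. Here the machines must also be chosen. We show that one explicit formula splits the tasks among the machines so that the same bound $2D$ holds for every $D$, while no task of job $j$ runs longer than $\tC_j$. With these two facts, a crude analysis of list scheduling already gives the factor $6$.

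\subsection{Related Work}

The closest work is~\cite{SG}, whose arXiv version we follow for numbering. It gives three algorithms: \SP{1} for preemption with migration (ratio $6+\epsilon$), \SP{2} for non-preemptive scheduling (ratio $24$), and \SP{3} for preemption with one machine per task (ratio $4$). The first packs the solution of an interval-indexed LP greedily, and bounds the delay by applying Hall's theorem to a graph of time slots. It then stretches the schedule by a random factor, integrates over the times at which fractions of a job finish, and derandomizes.

This stretching is the Slow-Motion technique of Schulz and Skutella~\cite{SS}; see also Queyranne and Sviridenko~\cite{QS}. It remains a standard tool for jobs made of several tasks. Lindermayr, Liu, and Megow~\cite{LLM} use it to get the ratio $2+\epsilon$ when the feasible processing rates form a given packing polytope. For unrelated machines that run one task at a time, the first constant ratios are due to Correa, Skutella, and Verschae~\cite{CSV}.

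We borrow several ideas. Geometric time grids, doubling, and ordering by LP completion times are used as in Hall, Schulz, Shmoys, and Wein~\cite{HSSW}, where the load bound $2D$ comes from Queyranne's inequalities~\cite{Q}. For concurrent open shop, see~\cite{MQSSU}. Our reweighting is an average, over all thresholds up to $2\tC_j$, of the cutoffs used in the filtering method of Lin and Vitter~\cite{LV}. Linear transformations of time-indexed solutions also appear, as a step before randomized rounding, in Bansal, Batra, Farhadi, and Tetali~\cite{BBFT}. We are not aware of an earlier use of our particular weight. The packing lemmas follow the style of Garey and Graham~\cite{GG}; Lemma~\ref{lem:single} is a form of their factor-two bound for one resource (see also Johannes~\cite{J}). Lemma~\ref{lem:round} is the rounding of Shmoys and Tardos~\cite{ST}, which builds on~\cite{LST}. We include proofs of all the lemmas.

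\subsection{Main Contributions}

All three algorithms below are deterministic and run in polynomial time. They apply to the model of~\cite{SG}, which has one resource and no release dates.
\begin{itemize}[leftmargin=*]
\item \textbf{With migration.} We obtain the ratio $6+\epsilon$ (Theorem~\ref{thm:main}). The analysis consists of three elementary facts about the function $(2-x)^+$ and a division of time into three cases.
\item \textbf{Without migration.} We obtain a non-preemptive schedule with ratio $20+\epsilon$, even against an optimum that may preempt but not migrate (Theorem~\ref{thm:np}).
\item \textbf{With preemption and one machine per task.} We reprove the ratio $4$ for \SP{3} (Theorem~\ref{thm:fixed}). The matching argument of~\cite{SG} is replaced by a look at the moment when the machine is least full.
\end{itemize}
The first two results establish the guarantees of~\cite{SG} through different algorithms; they are not analyses of \SP{1} and \SP{2}. In particular, we do not use the factor-three packing bound of~\cite[Lemma~3.3]{SG}. Appendix~\ref{app} shows that this bound does not follow from the two LP constraints used in its proof.

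\section{Formal Problem Statement}

\textbf{Machines, Jobs, and Tasks.} We are given a set $\calM$ of machines with capacities $m_i>0$ and a set $\calJ=\{1,\dots,N\}$ of jobs with weights $w_j>0$. All jobs are available at time $0$. Job $j$ is a nonempty set $\calK_j$ of tasks, and $\calK$ is the disjoint union of these sets. Task $k$ has a resource requirement $a_k>0$, a nonempty placement set $\calM_k\subseteq\calM$ of machines on which it fits, and an integer processing time $p_k^i\ge1$ for each $i\in\calM_k$. All data are rational. We measure resources relative to capacity, and define the \emph{size} and \emph{volume} of $k$ on $i$ as
\[
a_k^i=a_k/m_i\in(0,1],\qquad v_k^i=a_k^i\,p_k^i .
\]
Variables and sums involve only pairs $(k,i)$ with $i\in\calM_k$.

\textbf{Valid Schedules.} At any time, a task runs on at most one machine of its placement set, and the sizes of the tasks running on a machine add up to at most $1$. Running $k$ on $i$ for time $\tau$ completes a fraction $\tau/p_k^i$ of it. The completion time $C_j$ is the first time at which all tasks of job $j$ are complete.

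\textbf{Preemption and Migration.} A preemptive schedule may interrupt tasks finitely often. As in \SP{1}, interruptions need not occur at integer times. Our lower bounds hold for all such schedules, and so also for those restricted to unit slots. In a schedule without migration, each task uses a single machine. In a non-preemptive schedule, it also runs without interruption.

\textbf{Objective.} We minimize $\sum_j w_jC_j$, and write $\OPT$ for its infimum over the class of schedules under discussion. We also write $x^+=\max\{x,0\}$.

\section{Scheduling with Migration}\label{sec:mig}

This section proves the main result. We describe the relaxation, then the algorithm \TP{1}, and then its analysis.

\subsection{Relaxed Linear Program (LP1)}

Fix a rational $q>1$ and let $H=\sum_k\max_i p_k^i$. The set of \emph{deadlines} is $\calD=\{1,q,\dots,q^L\}$, where $L$ is the least integer with $q^L\ge H$. The variable $x_{jd}\ge0$ indicates that job $j$ receives deadline $d\in\calD$. For $k\in\calK_j$, the variable $z_{kd}^i\ge0$ stands for $x_{jd}$ times the fraction of $k$ processed on machine $i$.
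\begin{subequations}
\begin{align}
\min\quad&\sum_j w_j\tC_j &&\textbf{(LP1)}\notag\\
&\sum_d x_{jd}=1,\qquad \tC_j=\sum_d d\,x_{jd}, && j\in\calJ,\label{job}\\
&\sum_i z_{kd}^i=x_{jd}, && j\in\calJ,\ k\in\calK_j,\ d\in\calD,\label{task}\\
&\sum_i p_k^i z_{kd}^i\le d\,x_{jd}, && j\in\calJ,\ k\in\calK_j,\ d\in\calD,\label{length}\\
&\sum_{d\le s}\sum_k v_k^i z_{kd}^i\le s, && i\in\calM,\ s\in\calD.\label{volume}
\end{align}
\end{subequations}
Constraint~\eqref{length} limits the running time of a task to its job's deadline. Constraint~\eqref{volume} limits the volume that is due on a machine by time $s$. It then holds for every real $s\ge0$, because its left side is zero for $s<1$ and changes only at points of $\calD$.

\subsection{Scheduling Algorithm: \TP{1}}

\textbf{Step 1: Solve (LP1).} Let $(x,z,\tC)$ be an optimal solution, and number the jobs so that $\tC_1\le\dots\le\tC_N$.

\textbf{Step 2: Taper the solution.} For each job $j$ and task $k\in\calK_j$, set
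\begin{equation}\label{taper}
\phi_j(d)=\Bigl(2-\frac{d}{\tC_j}\Bigr)^{+},\qquad
f_k^i=\frac{\sum_d\phi_j(d)\,z_{kd}^i}{\sum_d\phi_j(d)\,x_{jd}} .
\end{equation}
The fraction $f_k^i$ of task $k$ will be processed on machine $i$.

\textbf{Step 3: List scheduling.} For each $f_k^i>0$, create a \emph{piece} $(k,i)$ on machine $i$, with size $a_k^i$, duration $p_k^if_k^i$, and hence volume $v_k^if_k^i$. List the pieces of job $1$, then those of job $2$, and so on. At time $0$, and whenever a piece finishes, stop all pieces and scan the list from the front. Start an unfinished piece if it fits on its machine and no other piece of its task has been started in this scan.

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:main}
Suppose that preemption and migration are allowed. Then \TP{1} returns a valid schedule with $C_j\le6\tC_j$ for every job $j$. For any rational $\epsilon>0$, the choice $q=1+\epsilon/6$ gives $\sum_jw_jC_j\le(6+\epsilon)\,\OPT$.
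\end{theorem}

We prove one lemma for each step of the algorithm.

\begin{lemma}\label{lem:lp}
$\sum_jw_j\tC_j\le q\cdot\OPT$.
\end{lemma}
\begin{proof}
Take any valid schedule and cut out the periods in which nothing runs. No completion time increases. Each task $k$ runs for a total time between $1$ and $\max_ip_k^i$, so now $1\le C_j\le H$. For each $j$, let $d$ be the least deadline with $d\ge C_j$; thus $d\le qC_j$. Put $x_{jd}=1$, and for $k\in\calK_j$ let $z_{kd}^i$ be the fraction of $k$ processed on $i$. Set the other $x$ and $z$ variables to zero. Constraint~\eqref{task} is clear. Constraint~\eqref{length} holds because a task uses one machine at a time, and~\eqref{volume} holds because a machine processes volume at most $s$ by time $s$. This solution has value at most $q\sum_jw_jC_j$.
\end{proof}

\begin{lemma}\label{lem:taper}
The fractions in~\eqref{taper} are well defined and satisfy:
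\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_if_k^i=1$ for every task $k$;
\item $\sum_ip_k^if_k^i\le\tC_j$ for every job $j$ and task $k\in\calK_j$;
\item $\sum_{j:\,\tC_j\le D}\ \sum_{k\in\calK_j}v_k^if_k^i\le2D$ for every machine $i$ and every $D>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{job}, the denominator in~\eqref{taper} is at least $\sum_d(2-d/\tC_j)\,x_{jd}=2-1=1$. So (a) follows from~\eqref{task}, and $f_k^i\le\sum_d\phi_j(d)z_{kd}^i$.

For (b), note that $d\,(2-d/\tC_j)=\tC_j-(d-\tC_j)^2/\tC_j$, so $d\,\phi_j(d)\le\tC_j$. By~\eqref{length} and~\eqref{job},
\[
\sum_ip_k^if_k^i\le\sum_d\phi_j(d)\,d\,x_{jd}\le\tC_j .
\]

For (c), put $b_d=\sum_{k\in\calK}v_k^iz_{kd}^i$. If $\tC_j\le D$, then $\phi_j(d)\le(2-d/D)^+$. Hence, by~\eqref{volume}, the sum in (c) is at most
\[
\frac1D\sum_d(2D-d)^+\,b_d
=\frac1D\int_0^{2D}\sum_{d\le s}b_d\ \mathrm{d}s
\le\frac1D\int_0^{2D}s\ \mathrm{d}s=2D.\qedhere
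\]
\end{proof}

To analyze Step 3, fix a prefix of the list and a machine $i$. Let the \emph{height} $h(t)$ be the total size of the prefix pieces running on $i$ at time $t$. When a scan reaches a prefix piece, it has started only prefix pieces. Therefore:
\begin{equation}\label{greedy}
\begin{gathered}
\text{if a prefix piece $(k,i)$ is unfinished at time $t$ and $h(t)+a_k^i\le1$,}\\
\text{then task $k$ is running on some machine at time $t$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:list}
Suppose that the prefix pieces on machine $i$ have total volume at most $V$, and that each of their tasks runs for at most $P$ time units in total over all machines. Then these pieces finish by time $2V+2P$.
\end{lemma}
\begin{proof}
Consider only the prefix pieces on $i$. Divide the times $t$ before the last of them finishes into three sets.
\begin{itemize}[leftmargin=*]
\item \emph{Times with $h(t)>1/2$.} Since $\int h\le V$, they have total length at most $2V$.
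\item \emph{Times with $h(t)=0$.} Let $(k,i)$ be the piece that finishes last. By~\eqref{greedy}, task $k$ runs at all these times, so they have total length at most $P$.
\item \emph{Times with $0<h(t)\le1/2$.} At each such time, some piece of size at most $1/2$ is running. So the piece $(k',i)$ that finishes last among those of size at most $1/2$ is unfinished, and $h(t)+a_{k'}^i\le1$. By~\eqref{greedy}, task $k'$ runs at all these times, so they have total length at most $P$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 3 respects the capacities and never runs a task on two machines at once. It completes every task by Lemma~\ref{lem:taper}(a). Consider the prefix formed by the pieces of jobs $1,\dots,j$. By Lemma~\ref{lem:taper}(b) and (c), Lemma~\ref{lem:list} applies on every machine with $P=\tC_j$ and $V=2\tC_j$. Hence $C_j\le6\tC_j$, and Lemma~\ref{lem:lp} gives $\sum_jw_jC_j\le6q\cdot\OPT$.
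\end{proof}

\section{Scheduling without Migration}\label{sec:np}

Each task must now stay on one machine. We compute the fractions as before and round them, one class of jobs at a time. In this section, $\OPT$ refers to preemptive schedules without migration. It is therefore also a lower bound on the non-preemptive optimum.

\subsection{Relaxed Linear Program (LP2)}

As in~\cite{LST,SG}, we exclude machines that are too slow for the deadline. The program (LP2) consists of (LP1) and the constraints
\begin{equation}\label{slow}
z_{kd}^i=0\qquad\text{whenever }p_k^i>d .
\end{equation}

\subsection{Scheduling Algorithm: \TP{2}}

\textbf{Step 1: Solve (LP2) and taper.} Compute $f$ from an optimal solution by~\eqref{taper}. Put job $j$ and its tasks in \emph{class} $r$ if $2^{r-1}<2\tC_j\le2^r$. Here $r\ge1$, since $\tC_j\ge1$. Let $V_{ir}$ be the sum of $v_k^if_k^i$ over the tasks $k$ of class $r$.

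\textbf{Step 2: Round each class.} On each machine $i$, sort the tasks of the class with $f_k^i>0$ by nonincreasing $v_k^i$. Lay them end to end, starting from $0$, as intervals of lengths $f_k^i$. Call $[c-1,c)$ the $c$-th \emph{slot} of machine $i$. Match every task of the class to its own slot, on any machine, which it overlaps in positive length. Assign the task to the machine of that slot.

\textbf{Step 3: Pack the classes in order.} Each machine processes the classes in increasing order, finishing one before it begins the next. Within a class, it first runs the task matched to its first slot, if there is one, alone. From then on, it starts a waiting task of the class whenever one fits. No task is interrupted.

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:np}
\TP{2} returns a valid non-preemptive schedule with $C_j\le20\tC_j$ for every job $j$. For any rational $\epsilon>0$, the choice $q=1+\epsilon/20$ gives a $(20+\epsilon)$-approximation when migration is forbidden, whether or not preemption is allowed.
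\end{theorem}

\begin{lemma}[Shmoys and Tardos~\cite{ST}]\label{lem:round}
The matching in Step 2 exists. Apart from the task in the first slot, the tasks of class $r$ assigned to machine $i$ have total volume at most $V_{ir}$.
\end{lemma}
\begin{proof}
The overlaps of a task add up to $1$, and those of a slot add up to at most $1$. So any $n$ tasks together overlap at least $n$ slots. By Hall's theorem, some matching covers all tasks.

Suppose that $k$ is matched to slot $c+1$ of machine $i$, where $c\ge1$. Then slot $c$ is completely filled by tasks of volume at least $v_k^i$. So $v_k^i$ is at most the sum of their volumes, weighted by their overlaps with slot $c$. These weighted sums add up, over all $c$, to at most $V_{ir}$.
\end{proof}

The next lemma sharpens Lemma~\ref{lem:list} when tasks do not migrate. We use it again in Section~\ref{sec:fixed}.

\begin{lemma}\label{lem:single}
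Let a set of tasks, with total volume at most $V$ and processing times at most $P$, be processed entirely on machine $i$ from time $0$, with or without preemption. Let $h(t)$ be the total size of those running at time $t$. Suppose that, at every time $t$, each unfinished task $k$ of the set with $h(t)+a_k^i\le1$ is running. Then the set is finished at a time $T\le V+\max\{V,P\}$.
\end{lemma}
\begin{proof}
Cut $[0,T)$ into finitely many half-open periods in which the set of running tasks is constant. By the hypothesis, this set is never empty. Let $\eta=h(s)$ be the minimum of $h$ on $[0,T)$. If $\eta\ge1/2$, then $T\le2V$.

Otherwise, call a time $t$ \emph{low} if $h(t)\le1-\eta$; in particular, $s$ is low. Let $k$ be a task running in the last low period. It is unfinished at every low time. Since $a_k^i\le1-\eta$, it runs at time $s$. Hence $a_k^i\le\eta$, and so it runs at every low time. The low times thus have total length $\ell\le P$, and
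\[
V\ge\eta\ell+(1-\eta)(T-\ell)=2\eta\cdot\frac T2+(1-2\eta)(T-\ell)\ge\min\Bigl\{\frac T2,\ T-P\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
For a schedule without migration, the solution built in Lemma~\ref{lem:lp} also satisfies~\eqref{slow}. So $\sum_jw_j\tC_j\le q\cdot\OPT$. Lemma~\ref{lem:taper} still holds, since its proof uses only feasibility for (LP1).

Let $k\in\calK_j$ be a task of class $r$ assigned to machine $i$. Then $f_k^i>0$, so $z_{kd}^i>0$ for some $d<2\tC_j$, and~\eqref{slow} gives $p_k^i\le2^r$. Also, Lemma~\ref{lem:taper}(c) with $D=2^{r-1}$ gives $\sum_{r'\le r}V_{ir'}\le2^r$.

On class $r$, machine $i$ thus spends at most $2^r$ time units for the task in the first slot. By Lemmas~\ref{lem:round} and~\ref{lem:single}, it spends at most $V_{ir}+\max\{V_{ir},2^r\}=V_{ir}+2^r$ for the others. Hence a job $j$ of class $r$ has
\[
C_j\le\max_i\sum_{r'=1}^r\bigl(V_{ir'}+2\cdot2^{r'}\bigr)\le2^r+4\cdot2^r<20\,\tC_j .
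\]
Summing with weights gives $\sum_jw_jC_j\le20q\cdot\OPT$.
\end{proof}

\section{Special Case: Preemption with One Machine per Task}\label{sec:fixed}

Suppose that $|\calM_k|=1$ for every task and that preemption is allowed. A job may have several tasks on one machine. Using Lemma~\ref{lem:single} in place of Lemma~\ref{lem:list} already shows that \TP{1} has ratio $4q$. To get exactly $4$, we use the relaxation and algorithm of~\cite{SG}.

\subsection{Relaxed Linear Program (LP3)}

Let $u_{ij}$ be the total volume of job $j$ on machine $i$. The variable $\delta_{bj}\ge0$ indicates that job $b$ finishes before job $j$.
\begin{subequations}
\begin{align}
\min\quad&\sum_jw_j\tC_j&&\textbf{(LP3)}\notag\\
&\tC_j\ge u_{ij}+\sum_{b\ne j}u_{ib}\,\delta_{bj},&&i\in\calM,\ j\in\calJ\text{ with }u_{ij}>0,\label{ovol}\\
&\tC_j\ge p_k^i,&&j\in\calJ,\ k\in\calK_j,\ i\in\calM_k,\label{olen}\\
&\delta_{bj}+\delta_{jb}=1,&&b,j\in\calJ,\ b\ne j.\label{oord}
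\end{align}
\end{subequations}

\subsection{Scheduling Algorithm: \SP{3}}

\textbf{Step 1: Solve (LP3).} Number the jobs so that $\tC_1\le\dots\le\tC_N$.

\textbf{Step 2: List scheduling.} Run Step 3 of \TP{1}, with each task forming a single piece.

\subsection{Performance Guarantee}

\begin{theorem}[Shafiee and Ghaderi~\cite{SG}]\label{thm:fixed}
If each task has one feasible machine and preemption is allowed, then \SP{3} is a $4$-approximation algorithm.
\end{theorem}
\begin{proof}
The completion times of any valid schedule, together with their order (ties broken by index), satisfy (LP3). So $\sum_jw_j\tC_j\le\OPT$.

Fix $i$ and $j$, and let $W=\sum_{b\le j}u_{ib}$. The standard computation~\cite{HSSW,SG}, based on~\eqref{ovol} and~\eqref{oord}, gives
\[
W\tC_j\ge\sum_{b\le j}u_{ib}\tC_b
\ge\sum_{b\le j}u_{ib}^2+\sum_{b<c\le j}u_{ib}u_{ic}\,(\delta_{bc}+\delta_{cb})\ge\frac{W^2}{2}.
\]
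So the tasks of jobs $1,\dots,j$ on machine $i$ have total volume at most $2\tC_j$. By~\eqref{olen}, their processing times are at most $\tC_j$. By~\eqref{greedy}, they satisfy the hypothesis of Lemma~\ref{lem:single}, and so they finish by time $4\tC_j$. This holds on every machine, so $C_j\le4\tC_j$.
\end{proof}

\section{Complexity of the Algorithms}

Each algorithm solves one LP. For $\epsilon\le1$, the programs (LP1) and (LP2) have $O(|\calK|\,|\calM|\,|\calD|)$ variables and constraints, where $|\calD|=O(\epsilon^{-1}\log(2H))$. The program (LP3) has $O(N^2)$ variables. List scheduling makes at most $|\calK|\,|\calM|$ scans, since a piece finishes after each one. Its event times are integer combinations of the durations of the pieces and are at most $H$, so they have polynomial encoding length. \TP{2} computes one bipartite matching for each nonempty class. All running times are therefore polynomial in the input length and $1/\epsilon$.

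\section{Conclusions}

The weight $(2-d/\tC_j)^+$ turns a deadline-indexed LP solution into a single fractional assignment that is good for every prefix of the jobs. It loses a factor $2$ in volume and nothing in task length, whereas stretching a schedule loses in both. This is why the plain bound $2V+2P$ suffices for the ratio $6+\epsilon$. We have not optimized the constant $20$, and we do not claim that any of the three ratios is best possible.

\appendix
\section{Tightness of Lemma~\ref{lem:list}}\label{app}

This appendix is not needed for the theorems. Let $n\ge4$, let all capacities and processing times be $1$, and take $n$ \emph{main} machines. The tasks are divided into pieces as follows.
\begin{itemize}[leftmargin=*]
\item Each main machine has one \emph{small} task of size $1/n$, processed entirely there.
\item Each main machine has $n$ \emph{medium} tasks of size $1/2+1/n$. Each of these has a piece of duration $2/n$ there, and a piece of duration $1-2/n$ on a private machine.
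\item A single \emph{large} task of size $1$ has a piece of duration $1/n$ on every main machine.
\end{itemize}
Every task runs for $P=1$ time unit, and every machine has volume at most $V=1+4/n$.

List the private pieces first, then the small ones, then the remaining medium ones, and finally the large ones. Until time $1-2/n$, the medium tasks run on their private machines and the small tasks block the large one. The medium pieces then occupy each main machine, one at a time, until $3-2/n$. Only then can the large task start, and it finishes at time $4-2/n$. As $n$ grows, this time and $2V+2P$ both tend to $4$.

For $n>14$, the finishing time exceeds $3\max\{V,P\}$. Lemma~3.3 of the arXiv version of~\cite{SG} asserts the bound $3d_l$, where $d_l$ is an upper bound on both the volume of each machine and the running time of each task. Its proof uses only these two properties of the LP solution, and the pieces of one interval may be listed in any order. No piece is delayed once started in our example, so the greedy rule of~\cite{SG} produces the same schedule. The two properties therefore do not imply the bound $3d_l$. The step at fault is Equation~(11) there, which draws a conclusion about the tasks on all machines from the height of one machine. We have not examined the journal version, and we do not claim that the approximation ratio of \SP{1} itself exceeds $6+\epsilon$.

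\end{document}
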